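\documentclass[10pt,letterpaper]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\An}{\mathrm{An}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rcds}{\mathcal{R}_{\mathrm{cds}}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\E}{\mathbb{E}}

\title{One Density Ratio: Root-Cause Identification\\
without the Graphical Markov Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
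\maketitle

\begin{abstract}
Root-cause analysis (RCA) asks which mechanisms of a system changed when an
anomaly appeared. \citet{lin2026} proved that, under regularity conditions and
when no intervention target lies upstream of another, the targets are exactly
the variables that shift both marginally and conditionally on a superset of
their Markov boundary. Their proof describes this boundary in the causal graph
and computes each candidate's full conditional distribution in both regimes.
We give a simpler proof of the same statement that does neither. Writing the
anomalous density as a reweighting of the normal one, we find by a single
integration that a candidate's conditional density ratio is proportional to its
mechanism ratio. Both directions of the result follow from this identity.
Faithfulness is needed only to place a target's parents in its conditioning
set, and the same argument allows any variables other than the targets and
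their parents to be hidden.
\end{abstract}

\section{Introduction}

A fault in one component of a production line or a software system can disturb
many measurements downstream. Root cause analysis (RCA) has to separate the
origin of the fault from its consequences, usually without access to the causal
graph. The StableRCA framework of \citet{lin2026} does so with two comparisons
between the normal and anomalous regimes. A variable is reported if its
marginal distribution has changed and its distribution given a local
conditioning set has changed too. Their main theoretical result,
Proposition~4.2, states that this rule is exact at the population level when
each conditioning set contains the variable's Markov boundary.

The existing proof passes through the graphical neighborhood of each variable.
It imports the theorem that the Markov boundary consists of parents, children,
and spouses. It then expresses the full conditional density of the variable
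through the mechanisms of its children, once for each regime, and transfers the
comparison from the full conditionals to the chosen conditioning set.

Our starting point is that this detour can be avoided. Every unchanged
mechanism cancels from the ratio of the two \emph{joint} densities. If the
cancellation is made before conditioning, children and spouses never enter the
calculation, and the Markov boundary can be used directly through its
definition.

This paper makes two contributions:
\begin{itemize}
  \item We prove the proposition of \citet{lin2026} at full strength from one
  density-ratio identity. The proof is self-contained and uses no graphical
  characterization of the Markov boundary.
  \item We observe that the same proof covers hidden variables and some
  unfaithful distributions, and we show by an example that its one remaining
  use of faithfulness cannot simply be deleted.
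\end{itemize}

\section{Related Work}

\textbf{RCA Without a Known Graph.}
The selection rule and the identification statement are due to
\citet{lin2026}, whose Appendix~A.1 contains the only earlier proof known to
us. Related principles were established before for linear models.
\citet{varici2021} locate the targets and their parents from a difference of
precision matrices, and use unchanged marginal statistics to recognize nodes
with no intervened ancestor. \citet{schkoda2026} apply the precision matrix to
an anomalous observation and keep the flagged variables that are also
marginally anomalous. For generic parameters, their shortlist contains the root
causes and otherwise only variables that are both a parent and a descendant of
root causes. They also treat cycles and latent variables. The statement proved
here is nonparametric.

\textbf{Local Mechanism Changes.}
\citet{tian2001} exploit the fact that a mechanism change can alter marginals
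only at the changed node and downstream of it. The cancellation of unchanged
mechanisms is also standard. In differential form, it is the reason that a
difference of score functions is supported on the target and its parents
\citep{varici2023}. We use both ideas, without smoothness assumptions. The part
of faithfulness that we need is a case of adjacency-faithfulness
\citep{ramsey2006}.

\textbf{Reweighting and Stable Learning.}
Weights that depend only on the predictors preserve the conditional
distribution of the response \citep{shimodaira2000,xu2022}.
\citet[Proposition~1]{guan2026} state this for conditioning sets containing the
Markov boundary, and \citet[Appendix~A.2]{lin2026} use the principle to
motivate their feature selection. We apply it to the intervention itself,
allowing one factor of the weight to depend on the response. Graphical criteria
for invariant conditionals are given by \citet{pfister2021} and, with hidden
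variables, by \citet{xiang2026}. Our ingredients are therefore familiar; the
contribution is a shorter route from them to the identification result.

\section{Problem Formulation}\label{sec:problem}

We work in the setting of \citet{lin2026}.

\textbf{Notation.}
The system variables are $\bX=(X_1,\ldots,X_d)$, and $Y=X_o$ is a designated
outcome. We write $\bx_S$ for the coordinates in $S\subseteq[d]$ and $\bx_{-j}$
for all coordinates except the $j$th. The normal and anomalous distributions of
$\bX$ are $P$ and $Q$.

\textbf{Normal regime.}
The distribution $P$ comes from a structural causal model (SCM)
$X_i=f_i(\bX_{\Pa(i)},U_i)$ on a directed acyclic graph $G$, with mutually
independent noises $U_i$ \citep{pearl2009}. Here $\Pa(i)$ is the set of parents
of $i$, and $\An(i)$ will denote its strict ancestors.

\textbf{Anomalous regime.}
The distribution $Q$ is obtained by replacing $f_t$, the law of $U_t$, or both,
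for each $t$ in a nonempty target set $\cT\subseteq[d]\setminus\{o\}$. The new
functions take the same parents as arguments, and the noises stay independent.
All other functions and noise laws are kept.

\textbf{Root-cause set and recovery objective.}
The outcome has different marginals under $P$ and $Q$, and the goal is to
recover $\mathcal R_Y:=\cT\cap\An(o)$. The targets are assumed to satisfy
\begin{equation}\label{eq:antichain}
  \cT\subseteq\An(o),
  \qquad
  \cT\cap\An(t)=\varnothing\quad\text{for all }t\in\cT.
\end{equation}

\section{Method}

Subsection~\ref{sec:identification} states the identification result and
compares the two proofs. Subsection~\ref{sec:extension} records what else the
new proof gives.

\subsection{Root-Cause Identification via the Density Ratio}
\label{sec:identification}

The candidates are the variables with a marginal shift. Given a conditioning
set $S_j\subseteq[d]\setminus\{j\}$ for each candidate, the rule keeps those
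that also have a conditional shift:
\[
  \cC:=\{j\in[d]\setminus\{o\}:P_{X_j}\ne Q_{X_j}\},
  \qquad
  \Rcds:=\{j\in\cC:P_{X_j\mid\bX_{S_j}}\ne Q_{X_j\mid\bX_{S_j}}\}.
\]
Two conditional laws count as different if they disagree for a set of
conditioning values of positive $P$-probability. Let $B_j$ be a Markov boundary
of $X_j$ under $P$: a minimal subset of $[d]\setminus\{j\}$ given which $X_j$
is independent of all the other variables.

\begin{assumption}[Regularity and detectability]\label{ass:main}
\leavevmode
\begin{enumerate}
  \item $P$ is faithful to $G$, so that a conditional independence holds under
  $P$ only if the corresponding d-separation holds in $G$.
  \item $P$ and $Q$ have strictly positive densities $p$ and $q$ on a common
  product support $\mathcal X=\prod_k\mathcal X_k$.
  \item $P_{X_t}\ne Q_{X_t}$ for every $t\in\cT$; equivalently,
  $\cT\subseteq\cC$.
\end{enumerate}
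\end{assumption}

\begin{proposition}[Population root-cause identification; \citealp{lin2026}]
\label{prop:main}
In the setting of Section~\ref{sec:problem}, let Assumption~\ref{ass:main} hold
and let $B_j\subseteq S_j\subseteq[d]\setminus\{j\}$ for every $j\in\cC$. Then
\[
  \Rcds=\cT=\mathcal R_Y.
\]
\end{proposition}

\emph{Proof sketch.}
Let $p_i$ and $q_i$ be the densities of $X_i$ given its parents, so that
$q=p\prod_{t\in\cT}q_t/p_t$. Nothing changes upstream of a target. Thus its
parents are not candidates, and its marginal shift must come from its own
mechanism. For a candidate $j$, the weight $q/p$ therefore depends on $x_j$
only through $q_j/p_j$. Integrating out the variables outside $S_j\cup\{j\}$
gives
\[
  \frac{q(x_j\mid\bx_{S_j})}{p(x_j\mid\bx_{S_j})}
  \;\propto\;
  \frac{q_j(x_j\mid\bx_{\Pa(j)})}{p_j(x_j\mid\bx_{\Pa(j)})}
  \qquad\text{as functions of }x_j.
\]
Proportional probability densities are equal, so one side is identically one
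exactly when the other is. Appendix~\ref{app:main} gives the full proof.

Table~\ref{tab:comparison} lists the parts of the earlier argument that are
removed. We retain from \citet{lin2026} the two facts about targets just
mentioned, now drawn from a single observation, and the closing normalization
argument.

\begin{table}[ht]
\centering
\small
\caption{Steps of the earlier proof and what replaces them.}
\label{tab:comparison}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{@{}XX@{}}
\toprule
\textbf{\citet[Appendix~A.1]{lin2026}} & \textbf{This paper}\\
\midrule
Imported theorem that $B_j$ consists of parents, children, and spouses
\citep[Theorem~5]{statnikov2013}
& Not used; we need only that adjacent nodes cannot be d-separated\\
Formula for the full conditional in each regime, with a product over children
and its normalizing integral
& Not used; unchanged mechanisms cancel in $q/p$\\
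Reduction of the comparison given $S_j$ to the comparison of full conditionals
& Not used; $q(x_j\mid\bx_{S_j})$ is obtained directly\\
Containment of $\cC$ in the targets and their descendants, a case analysis on
paths, and a separate argument on the law of a target's parents
& One observation: no mechanism changes upstream of a target\\
\bottomrule
\end{tabularx}
\end{table}

\subsection{Hidden Variables and Unfaithful Distributions}
\label{sec:extension}

Since the proof never determines which nodes make up the Markov boundary, it
still applies when the description by parents, children, and spouses is
unavailable.

\begin{corollary}[Identification from an observed subset]\label{cor:hidden}
In the setting of Section~\ref{sec:problem}, assume parts 2 and 3 of
Assumption~\ref{ass:main}. Let $O\subseteq[d]$ contain all targets and their
parents. For every $j\in\cC\cap O$, let $S_j\subseteq O\setminus\{j\}$ satisfy
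\begin{enumerate}
  \item[(a)] $p(x_j\mid\bx_{O\setminus\{j\}})=p(x_j\mid\bx_{S_j})$ almost
  everywhere, and
  \item[(b)] $\Pa(j)\subseteq S_j$ if $j\in\cT$.
\end{enumerate}
Then the members of $\cC\cap O$ with a conditional shift are exactly the
targets. If $P$ is faithful to $G$, then (b) follows from (a).
\end{corollary}

The proof is in Appendix~\ref{app:hidden}. Both conditions hold automatically
for $S_j=O\setminus\{j\}$.

\section{Examples}

Two examples illustrate Corollary~\ref{cor:hidden}; neither is needed for the
proofs. Both use $Y=X_3$, $O=\{1,2,3\}$, and the graph with edges $1\to2$,
$1\to3$, and $2\to3$.

\textbf{Identification with a missing child.}
Let $X_1=\delta+U_1$, $X_2=X_1+U_2$, and $Y=X_1+X_2+U_3$ with standard Gaussian
noises, where $\delta=0$ under $P$ and $\delta=1$ under $Q$. Then $\cT=\{1\}$
and $\cC=\{1,2\}$. The $x_1x_2$ terms of the log density cancel, so $X_1$ and
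$X_2$ are independent given $Y$, with
\[
  X_1\mid Y\sim\mathcal N\bigl((Y+\delta)/3,\,1/3\bigr),
  \qquad
  X_2\mid Y\sim\mathcal N\bigl(Y/2,\,1/2\bigr).
\]
Hence $B_1=B_2=\{3\}$, and the graphical characterization fails for both
candidates. The sets $S_1=S_2=\{3\}$ nevertheless satisfy (a) and (b), and the
rule returns $\{1\}$.

\textbf{Failure with a missing parent of the target.}
For $x_1\in\{-1,0,1\}$ and $x_2,y\in\{-1,1\}$, set
\[
  p(x_1,x_2,y)=\frac1{12}\Bigl(1+\frac{x_1y}2\Bigr)\Bigl(1+\frac{x_2y}2\Bigr),
  \qquad
  r(x_1,x_2)=1+\frac{(3x_1^2-2)x_2}{4}-\frac{x_1}{16}\ \ge\ \frac12 .
\]
The graph is complete, so $p$ arises from an SCM on it. Again $X_1$ and $X_2$
are independent given $Y$, and $B_2=\{3\}$. From $\E_P[X_2\mid X_1]=X_1/4$ and
$X_1^3=X_1$ we get $\E_P[r\mid X_1]=1$. Thus $q:=pr$ results from an
intervention on $X_2$ alone. Using $\E_P[X_1^2\mid Y]=2/3$,
$\E_P[X_1\mid Y]=Y/3$, and $\E_P[Y\mid X_2]=X_2/2$, we find
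\[
  \frac{q(x_2,y)}{p(x_2,y)}=\E_P[r\mid x_2,y]=1-\frac{y}{48},
  \qquad
  \frac{q(x_2)}{p(x_2)}=1-\frac{x_2}{96}.
\]
Both $X_2$ and $Y$ shift marginally, but the law of $X_2$ given $Y$ is
unchanged. With $S_2=B_2$, every hypothesis of Proposition~\ref{prop:main}
except faithfulness holds, and the rule misses the target. In particular,
condition (b) cannot be omitted.

\section{Conclusions}

The identification result behind StableRCA follows from one identity: at a
marginally shifted variable, the conditional density ratio is proportional to
the mechanism ratio. Deriving this identity from the joint density ratio
removes the graphical description of the Markov boundary and the computation of
full conditionals.

\textbf{Limitations and Future Work.}
Like the original, our result concerns population distributions, and it gives
no finite-sample guarantee for StableRCA. It keeps the assumption that no
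target lies upstream of another. Corollary~\ref{cor:hidden} also excludes
hidden parents of targets, which can make invariance tests report a non-target
\citep{rahman2026}. A natural next question is whether the identity leads to
tests with guaranteed power.

\appendix

\section{Theoretical Analysis}

\subsection{Proof of Proposition~\ref{prop:main}}\label{app:main}

Densities refer to a product $\bigotimes_k\mu_k$ of Lebesgue or counting
measures, and identities between them are meant almost everywhere on
$\mathcal X$. All marginal and conditional densities are positive and finite
almost everywhere. In particular, the absence of a conditional shift means that
the two conditional densities are equal.

Write $p_i$ and $q_i$ for the \emph{mechanisms} of $i$, that is, the densities
of $X_i$ given its parents under $P$ and $Q$, and put $r_i:=q_i/p_i$. In a
topological order, $U_i$ is independent of the variables preceding $X_i$. The
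chain rule therefore gives the usual factorizations $p=\prod_ip_i$ and
$q=\prod_iq_i$, with $r_i=1$ for $i\notin\cT$. Hence
\begin{equation}\label{eq:ratio}
  q(\bx)=p(\bx)\prod_{t\in\cT}r_t(x_t,\bx_{\Pa(t)}).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\textbf{Step 1: nothing changes upstream of a target.}
The marginal of a variable is determined by its own mechanism and those of its
ancestors, since the other factors integrate to one in reverse topological
order. Let $t\in\cT$. By \eqref{eq:antichain}, all strict ancestors of $t$ keep
their mechanisms, so \emph{no parent of $t$ is in $\cC$}. As $t$ itself is in
$\cC$, its own mechanism must have changed: $q_t\ne p_t$.

\textbf{Step 2: one integration.}
Fix $j\in\cC$ and write $S=S_j$. Since $B_j\subseteq S$, we have
$p(\bx)=p(x_j\mid\bx_S)\,p(\bx_{-j})$. Substituting into \eqref{eq:ratio},
\[
  q(\bx)=r_j\,p(x_j\mid\bx_S)\cdot
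  \Bigl[\,p(\bx_{-j})\prod_{t\in\cT\setminus\{j\}}r_t\Bigr].
\]
The bracket does not involve $x_j$, because $j$ is not a parent of a target.
The factors before it involve only $x_j$ and $\bx_S$, because
$\Pa(j)\subseteq S$. Indeed, a parent outside $S$ would be independent of $X_j$
given $\bX_S$ under $P$, which faithfulness forbids since adjacent nodes are
never d-separated. Integrating out the coordinates outside $S\cup\{j\}$ and
dividing by $q(\bx_S)$ thus gives
\begin{equation}\label{eq:key}
  q(x_j\mid\bx_S)=c(\bx_S)\,r_j\,p(x_j\mid\bx_S)
\end{equation}
for a function $c$ of $\bx_S$ alone.

\textbf{Step 3: normalization.}
If $j\notin\cT$, then $r_j=1$. Integrating \eqref{eq:key} over
$x_j\in\mathcal X_j$ gives $c=1$, so $j$ has no conditional shift. Conversely,
if $j$ has no conditional shift, then \eqref{eq:key} reduces to
$p_j=c(\bx_S)\,q_j$. Integrating over $x_j\in\mathcal X_j$ again gives $c=1$,
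so $q_j=p_j$, and $j\notin\cT$ by Step~1.

Therefore $\Rcds=\cC\cap\cT=\cT$, and $\cT=\mathcal R_Y$ by
\eqref{eq:antichain}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hidden}}\label{app:hidden}

\begin{proof}
Step~1 does not use faithfulness and remains valid. The product in
\eqref{eq:ratio} involves only coordinates in $O$, so integrating out the
others gives $q(\bx_O)=p(\bx_O)\prod_{t\in\cT}r_t$. Fix $j\in\cC\cap O$.
Condition (a) gives $p(\bx_O)=p(x_j\mid\bx_{S_j})\,p(\bx_{O\setminus\{j\}})$.
The factor $r_j$ involves only $x_j$ and $\bx_{S_j}$, by (b) if $j\in\cT$ and
because $r_j=1$ otherwise. Steps~2 and~3 now apply with $\bx_O$ in place of
$\bx$.

For the last claim, a parent of a target $j$ lies in $O$. If it were outside
$S_j$, then (a) would make it independent of $X_j$ given $\bX_{S_j}$, contrary
to faithfulness.
\end{proof}

\end{document}
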